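# Short preference lists and the 3/2 barrier for the Student-Project Allocation problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Student-Project Allocation problem with lecturer preferences over Students including Ties (SPA-ST), students rank projects, lecturers rank students, and both projects and lecturers have capacities. Cooper and Manlove gave a $\frac32$-approximation algorithm for MAX SPA-ST, the problem of finding a largest stable matching. We study how far this ratio can be improved when each student ranks at most $\ell$ projects. Assuming the Unique Games Conjecture, we show that for every sufficiently large $\ell$ it is NP-hard to achieve the ratio $\frac32-\ell^{-1/31}$, even if each lecturer offers a single project. We also give a randomised polynomial-time algorithm with ratio $\frac32-\frac{1}{3000\ell}$ in expectation. Hence, under the same conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best ratio achievable in randomised polynomial time is $\frac32-\ell^{-\Theta(1)}$.

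## 1 Introduction

### 1.1 Background and motivation

Many university departments allocate projects centrally, using the preferences of students over projects and of lecturers over students. Abraham et al. [1] showed how to find a stable matching in this setting. When the lists contain ties, stable matchings can differ in size, and one would like a largest one. This problem, MAX SPA-ST, contains the corresponding problems for Hospitals/Residents with Ties (HRT) and for Stable Marriage with Ties and Incomplete lists (SMTI).

The ratio $\frac32$ was obtained for SMTI by McDermid [21], Király [17] and Paluch [24]. Cooper and Manlove [4] extended it to SPA-ST. It has since been extended to laminar constraints [29] and to general matroids [5].

Cooper and Manlove asked for either a better ratio or a lower bound stronger than Yanagisawa's $\frac{33}{29}$ [28]. Under the Unique Games Conjecture (UGC), every constant below $\frac43$ is ruled out [28]. Dudycz et al. [6] ruled out every constant below $\frac32$, assuming either the Small Set Expansion Hypothesis or a strengthened form of the UGC.

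The result of [6] is stated for unrestricted preference lists. In project allocation, however, a student ranks few projects, whereas a lecturer may rank many students in a few large ties. Indeed, student list length is one of the parameters varied in the experiments of [4].

For SMTI, Irving et al. [11] showed that the problem is polynomial-time solvable if the lists on one side have length at most 2, and NP-hard for lists of length 3. Ratios below $\frac32$ are known for SMTI when ties occur on one side only [19]. Koenemann et al. [18] obtained the ratio $(3L-2)/(2L-1)$ when all ties on both sides have size at most $L$. These algorithms do not cover short student lists in SPA-ST, since lecturers' ties are unbounded and cloning a project creates long ties for the students too.

### 1.2 Our contribution

Let MAX SPA-ST$_\ell$ be the restriction of MAX SPA-ST in which each student ranks at most $\ell$ projects. Capacities and lecturers' lists are unrestricted. We prove two results.

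* **Lower bound (Theorem 7).** Assuming the UGC, for every sufficiently large $\ell$ it is NP-hard to approximate MAX SPA-ST$_\ell$ within $\frac32-\ell^{-1/31}$, even on instances of HRT.
* **Upper bound (Theorem 13).** For every $\ell$, a randomised polynomial-time algorithm achieves the ratio $\frac32-\frac1{3000\ell}$ in expectation.

Thus the ordinary UGC suffices to show that the constant in [4] is optimal, and lists of length polynomial in $1/\varepsilon$ already rule out the ratio $\frac32-\varepsilon$. The upper bound shows that polynomial growth of the list length is necessary. The two exponents do not match, and the lower bound says nothing about small values of $\ell$. A proof of the UGC has recently been announced [23]. Given that result Theorem 7 is unconditional, but we state the assumption explicitly throughout.

The reduction uses the long-code framework of Khot et al. [15]. Its alphabet, in which a rare symbol separates two common ones, is in the spirit of the tests in [3, 20, 27]. Attaching a private last choice to the agents on both sides comes from the link with minimum maximal matching used in [6, 9]. The new ingredient is a hierarchy of ties at geometrically increasing noise rates. We analyse it by a recurrence resembling that of Reingold and Tarjan for greedy matching [26].

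The algorithm builds on Yokoi's method of copying pairs [29], with an extra round of promotion as in [10]. Random tie-breaking for SMTI was studied earlier in [8].

### 1.3 Structure of this paper

Definitions are collected in Section 2. We build the reduction in Section 3 and prove it correct in Section 4. The algorithm is the subject of Section 5, and Section 6 lists open questions.

## 2 Formal definitions

An instance of SPA-ST has students, projects and lecturers. Each project is offered by one lecturer, and each project and each lecturer has a positive capacity. A student ranks her acceptable projects, and a lecturer ranks the students who find one of his projects acceptable. All lists may contain ties. The *rank* of an entry is one more than the number of entries strictly preferred to it, and "prefers" always means "strictly prefers".

A *matching* $M$ is a set of acceptable student-project pairs that uses each student at most once and respects all capacities. We write $M(s)$ for the project of student $s$, and $M(p)$ and $M(l)$ for the sets of students assigned to project $p$ and to lecturer $l$. A project or lecturer is *full* if its capacity is reached, and *undersubscribed* otherwise. A project is *fully available* if both it and its lecturer are undersubscribed.

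Student $s$ *desires* an acceptable project $p$ if she is unassigned or prefers $p$ to $M(s)$. Let $l$ offer $p$. The pair $(s,p)$ *blocks* $M$ if $s$ desires $p$ and one of the following holds:

* (a) $p$ is fully available;
* (b) $p$ is undersubscribed, $l$ is full, and either $s\in M(l)$ or $l$ prefers $s$ to some student in $M(l)$;
* (c) $p$ is full and $l$ prefers $s$ to some student in $M(p)$.

A matching is *stable* if no pair blocks it. HRT is the case in which each lecturer offers one project and has the same capacity as that project.

A *unique game* consists of a biregular bipartite multigraph with sides $U$ and $W$, a label set $[R]$, and a permutation $\pi_e$ of $[R]$ for each edge $e$. A labelling $\Lambda$ of the vertices *satisfies* $e=uw$ if $\pi_e(\Lambda(u))=\Lambda(w)$. The *value* of the game is the largest fraction of edges satisfied by a labelling.

We use the UGC in its standard regular form [14, 16]: for every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.

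## 3 Reduction from Unique Games

### 3.1 Introduction and preliminary definitions

Our instance has $n$ shared seats, which every stable matching fills. A matching gains one further pair for each student who moves to a private last choice. Each such gain requires a chain of displaced students. If the game has high value, about $n/2$ chains of two students can be formed. If it has low value, stability will force nearly all chains to be long, so there can be only a few.

The difficulty is that a pair introduced in order to block a matching can also be used in a matching. We therefore arrange the pairs in levels, so that a chain can use a pair of one level only after travelling a comparable distance on lower levels.

Let $\varepsilon$ be a sufficiently small power of $\frac12$, and put
$$T=3+4\log_2(1/\varepsilon),\qquad \gamma=\varepsilon^{30},\qquad m_0=T/\gamma,\qquad m=\varepsilon^{-5},\qquad N=\varepsilon^{-25}.$$
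Thus $2^T=8\varepsilon^{-4}$. For $1\le t\le T$ let $\theta_t=4^{t-T}$. Fix a unique game, whose parameter $\zeta$ will be chosen in Section 4.2 as a function of $\varepsilon$.

**Kernels.** Let $\Omega=\{0,1,*\}$, with $\mu(*)=\varepsilon$ and $\mu(0)=\mu(1)=(1-\varepsilon)/2$. We define Markov kernels $K_0,\dots,K_T$ on $\Omega$.

* $K_0$ changes $0$ to $1$ with probability $\gamma$, changes $1$ to $*$ with probability $\gamma$, and changes $*$ to $0$ with probability $c=\gamma(1-\varepsilon)/(2\varepsilon)$. Otherwise the symbol stays the same.
* For $t\ge1$, $K_t$ does nothing with probability $1-\theta_t$. Otherwise a symbol $0$ or $1$ becomes $*$ with probability $\varepsilon$, and a symbol $*$ is redrawn from $\mu$.

Every kernel preserves $\mu$, and *no kernel changes $1$ to $0$*. We can write $K_0=(1-c)I+cK'$ for a Markov kernel $K'$ that preserves $\mu$. Hence, in operator norm on $L^2(\mu)$,
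$$\|K_0-I\|\le 2c\le \eta:=\varepsilon^{29}.\tag{1}$$

Let $\xi_1,\xi_2$ be the multiples of $\mathbf 1_{0}-\mathbf 1_{1}$ and $\mathbf 1_{*}-\varepsilon$ that have norm 1. For $t\ge1$, the functions $1,\xi_1,\xi_2$ form an orthonormal eigenbasis of $K_t$, with eigenvalues $1$, $1-\theta_t\varepsilon$ and $1-\theta_t$. On $\Omega^R$, each kernel acts independently in every coordinate.

**Locations and moves.** Let $V=U\times\Omega^R$ be the set of *locations*, and let $\nu$ be the product of the uniform measure on $U$ with $\mu^R$. A *move* from $(u,x)$ chooses a random edge $e=uw$ at $u$ and then a random edge $e'=u'w$ at $w$. It ends at $(u',\,x\circ\pi_e^{-1}\circ\pi_{e'})$.

The Markov operator of a move is $P=A^*A$, where
$$(Af)(w,z)=\mathbb E_{e=uw}\,f(u,z\circ\pi_e)$$
and the expectation is over the edges at $w$. So $P$ preserves $\nu$ and is positive semidefinite on $L^2(\nu)$. It commutes with each $K_t$.

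**Steps.** A *step of level $0$* from $(u,x)$ applies $K_0$ to $x$. For $1\le t\le T$, a *step of level $t$* applies $K_t$ to $x$ and then makes $N^t$ moves. Its operator $Q_t=K_tP^{N^t}$ is self-adjoint and positive semidefinite.

### 3.2 Description of the reduction

A random *type* is generated as follows. Draw a location from $\nu$, called the *home*. From the home, take $m_0$ independent steps of level $0$ and $m$ independent steps of each level $1,\dots,T$. The endpoints are the *samples* of the respective levels.

Let $n$ be a common denominator of the probabilities of all types. For fixed $\varepsilon$ and $R$, generating a type involves constantly many random choices. Each is a uniform choice from $U$, a uniform choice of an incident edge, or a choice with fixed rational probabilities. As the graph is biregular, $n$ can be taken polynomial in the size of the game, and the following HRT instance $I$ can be built in polynomial time.

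* For each $v\in V$ there is a *shared project* $p_v$ of capacity $n\nu(v)$. There are also $n\nu(v)$ *reserve students* who rank only $p_v$.
* There are $n$ *main students*. The number of each type is $n$ times the probability of that type. Each main student has her own *private project* of capacity 1.
* A main student $s$ finds $p_v$ acceptable if $v$ is her home or one of her samples. The *level* of the pair $(s,p_v)$ is $0$ if $v$ is her home. Otherwise it is the least level at which $v$ is one of her samples.
* Pairs involving a reserve student or a private project have level $\infty$.
* Every student and lecturer prefers pairs of lower level, and is indifferent between pairs of equal level.

Each student ranks at most $2+m_0+Tm\le 2T\varepsilon^{-30}$ projects. Exactly $n\nu(v)$ main students have home $v$.

## 4 Reduction correctness proofs

### 4.1 Introduction

Section 4.2 shows that certain functions change little along a step of low level. Sections 4.3 and 4.4 treat games of high and low value respectively, and Section 4.5 deduces the lower bound.

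For $f:\Omega^R\to\mathbb R$, let $\mathrm{Inf}_i(f)=\mathbb E[\mathrm{Var}_{x_i}f]$. Expand $f$ in the product basis formed from $1,\xi_1,\xi_2$, let $f^{\le d}$ be its part of degree at most $d$, and put
$$\mathcal I_d(f)=\max_i\mathrm{Inf}_i(f^{\le d}).$$
Each $\mathrm{Inf}_i(f^{\le d})$ is convex in $f$. If $f$ takes values in $[0,1]$, these influences sum to at most $d$.

We use the following known facts. Here $G$ is a standard Gaussian vector and $\Phi$ is the standard normal distribution function.

**(F1)** [2] If $g$ is measurable with values in $[0,1]$ and $0<\mathbb E g(G)<1$, then $z\mapsto\Phi^{-1}(\mathbb E\,g(z+G))$ is smooth and 1-Lipschitz.

**(F2)** [25] If $g$ is $L$-Lipschitz, then $\Pr[|g(G)-\mathbb Eg(G)|>a]\le2e^{-a^2/(2L^2)}$.

**(F3)** [13, Chapter 4] Let $B$ be a square matrix with $\|B\|\le1$. The operator
$$(S_Bg)(z)=\mathbb E\,g\big(Bz+(I-BB^{\top})^{1/2}G\big)$$
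preserves each Hermite degree $k$. Identifying that component of Gaussian $L^2$ with symmetric $k$-tensors, it acts there as $(B^\top)^{\otimes k}$.

**(F4)** (Invariance principle [22], in the form of [12, Section 3].) Fix a finitely supported random vector $X$ of mean zero, an integer $d$, and $\omega>0$. There is $\tau>0$ such that the following holds for every $R$. Let $q_1,q_2$ be polynomials of degree at most $d$ in $R$ independent copies of $X$, with each monomial using at most one variable from each copy. Suppose that both have variance at most 1 and all influences at most $\tau$. Then, for every 1-Lipschitz $\Theta:\mathbb R^2\to\mathbb R$, replacing the copies of $X$ by centred Gaussian vectors of the same covariance changes $\mathbb E\,\Theta(q_1,q_2)$ by at most $\omega$.

### 4.2 Proofs of preliminary results

Let $\Delta=\Phi^{-1}(\varepsilon^2)-\Phi^{-1}(\varepsilon^4)$. Define $\Psi:\mathbb R\to[0,1]$ by $\Psi(a)=0$ for $a\le\varepsilon^4$, by $\Psi(a)=1$ for $a\ge\varepsilon^2$, and in between by
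$$\Psi(a)=\frac{\Phi^{-1}(a)-\Phi^{-1}(\varepsilon^4)}{\Delta}.$$
Since $\Phi^{-1}(a)\sim-\sqrt{2\ln(1/a)}$ as $a\to0$, and $(2\sqrt2-2)^2>\frac23$, we have $\Delta^2\ge\frac23\ln(1/\varepsilon)\geq 1$ for small $\varepsilon$. Since $\Phi'(z)\ge\Phi(z)$ for $z\le-1$, the function $\Psi$ is $\varepsilon^{-4}$-Lipschitz.

For $0\le r\le T$, consider the $2\times2$ matrix with $(j,k)$ entry $\mathbb E[\xi_j(y)\xi_k(x)]$, where $x\sim\mu$ and $y$ is obtained from $x$ by $K_r$. Let $B_r$ be the block-diagonal matrix made of $R$ copies of it, and write $S_r=S_{B_r}$. We have $\|B_r\|\le1$, and $\|B_0-I\|\le\eta$ by (1). For $r\ge1$, the matrix $B_r$ is diagonal, with entries $1-\theta_r\kappa$ where $\kappa\in\{\varepsilon,1\}$.

We first prove the required estimate in Gaussian space.

**Proposition 1.** *Let $0\le r<t\le T$, let $g:\mathbb R^{2R}\to[0,1]$ be measurable, and let $H=S_tg$. Let $Z,G$ be independent standard Gaussian vectors, and let $Z'=B_rZ+(I-B_rB_r^\top)^{1/2}G$. Then*
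$$\Pr\big[\,|\Psi(H(Z))-\Psi(H(Z'))|>6\cdot2^{r-t}\,\big]\le\begin{cases}\varepsilon^9&\text{if }r\ge1,\\ 1025\,\varepsilon^{32}&\text{if }r=0.\end{cases}$$

*Proof.* We may assume $0<\mathbb Eg(G)<1$, as otherwise $H$ is constant. By (F1), $H(z)=\Phi(\psi(Dz))$, where $\psi$ is smooth and 1-Lipschitz and $D=B_t(I-B_t^2)^{-1/2}$. The entry of $D^2$ corresponding to $\kappa$ is
$$\frac{(1-\theta_t\kappa)^2}{\theta_t\kappa\,(2-\theta_t\kappa)}\le\frac1{2\theta_t\kappa}.\tag{2}$$

*Case $r\ge1$.* We use the interpolation of Maurey and Pisier [25]. Let $\alpha$ be the diagonal matrix with entries in $[0,\pi/2]$ such that $\cos\alpha=B_r$. Since $1-\cos a\ge4a^2/\pi^2$ on this interval, the entry of $\alpha^2$ corresponding to $\kappa$ is at most $\pi^2\theta_r\kappa/4$. With (2), this gives
$$\sigma^2:=\|D\alpha\|^2\le\frac{\pi^2}8\cdot\frac{\theta_r}{\theta_t}\le\frac54\,4^{r-t}.$$

Put $Z_s=\cos(s\alpha)Z+\sin(s\alpha)G$ and $G_s=-\sin(s\alpha)Z+\cos(s\alpha)G$. For each $s$ these are independent standard Gaussian vectors, and
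$$\psi(DZ')-\psi(DZ)=\int_0^1\langle\nabla\psi(DZ_s),\,D\alpha G_s\rangle\,ds.$$
Given $Z_s$, the integrand is a centred Gaussian of variance at most $\sigma^2$. By Jensen's inequality, the moment generating function of the left side at any real $b$ is at most $e^{b^2\sigma^2/2}$.

The event in the statement requires the left side to exceed $6\cdot2^{r-t}\Delta$ in absolute value. By Chernoff's bound, its probability is at most $2e^{-14.4\Delta^2}\le2\varepsilon^{9.6}\le\varepsilon^9$.

*Case $r=0$.* Put $\lambda=\theta_t\varepsilon=4^t\varepsilon^9/64$ and $a=2^{-t}\varepsilon^4$. As $\Psi$ is $\varepsilon^{-4}$-Lipschitz, the event requires that
$$|H(Z')-S_0H(Z)|>a\qquad\text{or}\qquad|S_0H(Z)-H(Z)|>a.$$

By (2), $H$ is $(2\lambda)^{-1/2}$-Lipschitz. Also $\|I-B_0B_0^\top\|\le2\eta$. Given $Z$, therefore, $H(Z')$ is a $\sqrt{\eta/\lambda}$-Lipschitz function of $G$ with mean $S_0H(Z)$. By (F2), the first alternative has probability at most
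$$2\exp\big(-a^2\lambda/(2\eta)\big)=2\exp(-\varepsilon^{-12}/128)\le\varepsilon^{32}.$$

For the second alternative, note that $\|B_0^{\otimes k}-I\|\le k\eta$ and $\|B_t^{\otimes k}\|=(1-\lambda)^k$. By (F3),
$$\|S_0H-H\|_2\le\max_k k\eta(1-\lambda)^k\le\eta/\lambda.$$
Since $\lambda a\ge\varepsilon^{13}/32$, Markov's inequality bounds the probability by $(\eta/(\lambda a))^2\le1024\,\varepsilon^{32}$. ∎

Next we transfer this estimate to functions with small influences.

**Proposition 2.** *There are $d$ and $\tau>0$, depending only on $\varepsilon$, with the following property. Let $0\le r<t\le T$, let $f:\Omega^R\to[0,1]$ satisfy $\mathcal I_d(f)\le\tau$, and let $h=K_tf$. If $x\sim\mu^R$ and $y$ is obtained from $x$ by $K_r$, then*
$$\Pr\big[\,|\Psi(h(x))-\Psi(h(y))|>6.5\cdot2^{r-t}\,\big]\le\begin{cases}\varepsilon^8&\text{if }r\ge1,\\ 1026\,\varepsilon^{32}&\text{if }r=0.\end{cases}$$

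*Proof.* Let $\omega>0$ be small, to be fixed at the end. Put $\beta=\omega\theta_1\varepsilon$, choose $d$ with $(1-\beta)^d\le\omega$, and choose $\tau$ so that (F4) holds for the vector
$$X=(\xi_1(x_1),\xi_2(x_1),\xi_1(y_1),\xi_2(y_1))$$
for each of the finitely many values of $r$. The Gaussian counterpart of $(x,y)$ is then the pair $(Z,Z')$ of Proposition 1.

Let $\tilde f$ be the average of $f$ when each coordinate is redrawn from $\mu$ with probability $\beta$. This multiplies the part of degree $k$ by $(1-\beta)^k$. Let $q=\tilde f^{\le d}$, regarded as a polynomial in the variables $\xi_j(x_i)$. Then
$$\|\tilde f-q\|_2\le\omega,\qquad \|K_tf-K_t\tilde f\|_2\le\max_k\beta k(1-\theta_1\varepsilon)^k\le\omega.$$
So $\|h-K_tq\|_2\le2\omega$. Both $q$ and $K_tq$ satisfy the hypotheses of (F4). Moreover $K_tq$ and $S_tq$ are the same polynomial, since both operators scale each variable by its eigenvalue.

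Let $g=\min(1,\max(0,q))$ on $\mathbb R^{2R}$. As $\tilde f$ takes values in $[0,1]$, the expected distance from $q(x)$ to $[0,1]$ is at most $\omega$. Applying (F4) to this distance gives $\|q-g\|_1\le2\omega$ in Gaussian space. Hence $H=S_tg$ satisfies $\|S_tq-H\|_1\le2\omega$.

Now apply (F4) to the pair $(K_tq(x),K_tq(y))$. For every 1-Lipschitz $\Theta$ we obtain
$$|\mathbb E\,\Theta(h(x),h(y))-\mathbb E\,\Theta(H(Z),H(Z'))|\le4\omega+\omega+4\omega.$$
There is a $[0,1]$-valued function of $(a,b)$ that equals $0$ when $|\Psi(a)-\Psi(b)|\le6\cdot2^{r-t}$, equals $1$ when this difference is at least $6.5\cdot2^{r-t}$, and has Lipschitz constant bounded in terms of $\varepsilon$. Choose $\omega$ so that the error for this function is at most $\varepsilon^{32}$, and apply Proposition 1. ∎

We now fix
$$\zeta=\min\Big\{\frac{\varepsilon}{2TmN^T},\ \frac{\varepsilon^2\tau}{d}\Big\}.$$
The last preliminary result is the usual decoding argument [15]. It shows that in a game of low value, one move removes almost all large influences.

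**Proposition 3.** *Suppose that the game has value at most $\zeta$, and let $f:V\to[0,1]$. Then $\mathcal I_d((Pf)(u,\cdot))\le\tau$ for all but at most an $\varepsilon^2$ fraction of the vertices $u\in U$.*

*Proof.* Label each $w\in W$ by a coordinate attaining $\mathcal I_d((Af)(w,\cdot))$. Label each $u\in U$ at random, choosing $i$ with probability at least $\mathrm{Inf}_i(f(u,\cdot)^{\le d})/d$. By convexity, the expected fraction of satisfied edges at $w$ is at least $\mathcal I_d((Af)(w,\cdot))/d$. Hence $\mathbb E_w\,\mathcal I_d((Af)(w,\cdot))\le d\zeta$.

The function $(Pf)(u,\cdot)$ is the average, over the edges $uw$ at $u$, of the functions $(Af)(w,\cdot)$ with permuted coordinates. By convexity again, $\mathbb E_u\,\mathcal I_d((Pf)(u,\cdot))\le d\zeta\le\varepsilon^2\tau$. The result follows from Markov's inequality. ∎

### 4.3 Completeness

**Lemma 4.** *If the game has value at least $1-\zeta$, then $I$ has a stable matching of size at least $(\frac32-2\varepsilon)n$.*

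*Proof.* Take a labelling $\Lambda$ that satisfies at least a $1-\zeta$ fraction of the edges. Give the location $(u,x)$, and its project, the *colour* $x_{\Lambda(u)}$. A move along two satisfied edges preserves the colour.

Call a main student *exposed* if her home has colour 1 and one of her samples has colour 0. No kernel changes 1 to 0, so this requires one of the moves generating her type to use an unsatisfied edge. These moves use at most $2TmN^T$ edges, each uniformly distributed. Hence at most $\varepsilon n$ students are exposed.

Call a main student a *candidate* if her home has colour 0 and one of her level-0 samples has colour 1. Her *target* is the first such sample. Put $\bar\gamma=1-(1-\gamma)^{m_0}\ge1-\varepsilon$.

Given the vertex $u$ of her home, a random main student is a candidate with probability $\mu(0)\bar\gamma=\mu(1)\bar\gamma$. This event, and the position of the target among her samples, depend only on coordinate $\Lambda(u)$. The other coordinates of the target are therefore independent with law $\mu$. It follows that each location $v$ of colour 1 is the target of exactly $\bar\gamma n\nu(v)$ candidates.

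Begin with every main student at her home project. For each $v$ of colour 1, let $b_v$ be the number of exposed students with home $v$, and put
$$k_v=\min\{\bar\gamma n\nu(v),\ n\nu(v)-b_v\}\ \ge\ \bar\gamma n\nu(v)-b_v.$$
Send $k_v$ unexposed students with home $v$ to their private projects, and replace them by $k_v$ candidates with target $v$. Fill the places left by the candidates with reserve students. The resulting matching has size
$$n+\sum_vk_v\ \ge\ n+\tfrac12(1-\varepsilon)^2n-\varepsilon n\ \ge\ (\tfrac32-2\varepsilon)n.$$

All shared projects are full, so no reserve student blocks. A main student at a shared project has a pair of level 0 and desires nothing. A main student at her private project is unexposed, so she desires only projects of colour $1$ or $*$. These are full and hold only pairs of level 0. Hence the matching is stable. ∎

### 4.4 Soundness

Throughout this section the game has value at most $\zeta$, and $M$ is a stable matching of $I$. For $1\le t\le T$ define
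$$Y_t=\{v\in V:\ p_v\text{ is in a pair of }M\text{ of level greater than }t\},$$
$$h_t=Q_t\mathbf 1_{Y_t},\qquad \varphi_t=\Psi\circ h_t.$$
A main student with home $v$ is *regular* if the following hold for every $1\le t\le T$.

* (R1) If $v\in Y_t$, then $\varphi_t(v)=1$.
* (R2) If none of her level-$t$ samples lies in $Y_t$, then $\varphi_t(v)=0$.
* (R3) For each $r$, each of her level-$r$ samples $v'$ satisfies $|\varphi_t(v)-\varphi_t(v')|\le7\cdot2^{r-t}$.

We first show that almost all main students are regular.

**Lemma 5.** *At most $\varepsilon n$ main students are not regular.*

*Proof.* Regard the sets $Y_t$ as fixed. A uniformly random main student has exactly the distribution of a random type, so it suffices to bound the probability that a random type violates each condition. Fix $t$.

*(R1).* Let $Y'=\{v\in Y_t:h_t(v)<\varepsilon^2\}$. The operator $Q_t$ has nonnegative entries, is positive semidefinite, and fixes constants. Hence
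$$\varepsilon^2\nu(Y')\ge\langle\mathbf 1_{Y'},Q_t\mathbf 1_{Y_t}\rangle\ge\langle\mathbf 1_{Y'},Q_t\mathbf 1_{Y'}\rangle\ge\nu(Y')^2.$$
So (R1) fails with probability at most $\varepsilon^2$.

*(R2).* If $\varphi_t(v)>0$, then each level-$t$ sample lies in $Y_t$ with probability $h_t(v)>\varepsilon^4$. So (R2) fails with probability at most $(1-\varepsilon^4)^m\le e^{-1/\varepsilon}$.

*(R3).* The condition is trivial for $r\ge t$, so let $r<t$. Write $h_t=K_tf$ with $f=P^{N^t}\mathbf 1_{Y_t}$. By Proposition 3, except with probability $\varepsilon^2$, the home $(u,x)$ satisfies $\mathcal I_d(f(u,\cdot))\le\tau$. For such $u$, Proposition 2 bounds the probability that applying $K_r$ changes $\varphi_t$ by more than $6.5\cdot2^{r-t}$.

If $r\ge1$, the step continues with $N^r$ moves, from a location $v''\sim\nu$ to the sample $v'$. We have $h_t=P^{N^t}(K_t\mathbf 1_{Y_t})$, and the spectrum of $P$ lies in $[0,1]$. Therefore
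$$\mathbb E\,(h_t(v'')-h_t(v'))^2=2\langle h_t,(I-P^{N^r})h_t\rangle\le2\max_{0\le z\le1}z^{2N^t}(1-z^{N^r})\le N^{r-t}\le\varepsilon^{25}.$$
Here we used $1-z^a\le a(1-z)$ and $z^b(1-z)\le1/b$. For the moves to change $\varphi_t$ by more than $0.5\cdot2^{r-t}\ge2^{-T}$, they must change $h_t$ by more than $2^{-T}\varepsilon^4=\varepsilon^8/8$. This has probability at most $64\varepsilon^9\le\varepsilon^8$.

Summing over all samples and all $t$, a random type is irregular with probability at most
$$T\big(2\varepsilon^2+e^{-1/\varepsilon}+1026\,m_0\varepsilon^{32}+2Tm\varepsilon^8\big)=O(T^2\varepsilon^2).$$
This is at most $\varepsilon$ when $\varepsilon$ is small. ∎

We now show that a chain of regular students must be long.

**Lemma 6.** $|M|\le(1+2\varepsilon)n$.

*Proof.* Every shared project is full, since otherwise one of its reserve students would block $M$. So $|M|-n$ is the number of students at private projects.

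Divide each $p_v$ into $n\nu(v)$ seats. Let each main student with home $v$ *own* a different one of them, and let the students in $M(p_v)$ occupy them in any order.

Start from a student at her private project and pass to the occupant of the seat she owns. Repeat until the occupant is a reserve student. Each student occupies at most one seat and the starting student occupies none. So the process never repeats a student, and different starting students give disjoint sequences.

Reading such a sequence backwards gives a *chain* $s_1,\dots,s_k$ of main students in which:

* the seat owned by $s_1$ is occupied by a reserve student;
* $s_i$ occupies the seat owned by $s_{i+1}$, for $i<k$;
* $s_k$ is at her private project.

There are $|M|-n$ chains. By Lemma 5, at most $\varepsilon n$ of them contain an irregular student. It remains to show that every other chain has $k\ge1/\varepsilon$, as there can then be at most $\varepsilon n$ of those.

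Fix a chain of regular students. Let $v_i$ be the home of $s_i$, and let $r_i$ be the level of her pair in $M$. Thus $r_k=\infty$, and we put $r_0=\infty$. For $1\le i\le j\le k$, the *segment* $[i,j]$ has *boundary levels* $r_{i-1}$ and $r_j$, *internal levels* $r_i,\dots,r_{j-1}$, and *weight*
$$w[i,j]=(j-i+1)+\sum_{a=i}^{j-1}2^{r_a}.$$

*Claim 1. If $1\le t\le T$ and both boundary levels exceed $t$, then $7\,w[i,j]\ge2^t$.*

Since $r_{i-1}>t$, we have $v_i\in Y_t$, so $\varphi_t(v_i)=1$ by (R1). Since $r_j>t$, a level-$t$ sample of $s_j$ lying in $Y_t$ would give a blocking pair. So $\varphi_t(v_j)=0$ by (R2). For $i\le a<j$, the location $v_{a+1}$ is either $v_a$ or a level-$r_a$ sample of $s_a$. Hence (R3) gives $1\le\sum_{a=i}^{j-1}7\cdot2^{r_a-t}$, which proves the claim.

Call a segment *closed* if both boundary levels are at least as large as every internal level.

*Claim 2. A closed segment with $b$ students has weight at most $b^4$.*

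We use induction on $b$. The case $b=1$ is immediate. Otherwise, cut the segment at a largest internal level $r$. This leaves two closed segments, with $b_1,b_2$ students and weights $w_1,w_2$, whose boundary levels are all at least $r$.

We have $2^r\le14\min(w_1,w_2)$. For $r\ge2$ this is Claim 1 with $t=r-1$, and for $r\le1$ it holds because weights are at least 1. The weight of the segment is therefore
$$w_1+w_2+2^r\ \le\ b_1^4+b_2^4+14\min(b_1,b_2)^4\ \le\ (b_1+b_2)^4,$$
where the last step uses the binomial coefficients $4+6+4=14$. This proves the claim.

The whole chain is closed and has infinite boundary levels. Claim 2, together with Claim 1 for $t=T$, gives $7k^4\ge2^T=8\varepsilon^{-4}$. Hence $k\ge1/\varepsilon$. ∎

### 4.5 Proof of the lower bound

**Theorem 7.** *Assume the UGC. For every sufficiently large $\ell$, it is NP-hard to approximate MAX SPA-ST$_\ell$ within $\frac32-\ell^{-1/31}$, even on instances of HRT.*

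*Proof.* Let $\varepsilon$ be the power of $\frac12$ with $\ell^{-1/31}/12<\varepsilon\le\ell^{-1/31}/6$. This determines $\zeta$, and the UGC then supplies $R$. Student lists in $I$ have length at most $2T\varepsilon^{-30}=O(\ell^{30/31}\log\ell)$, which is at most $\ell$ for large $\ell$.

By Lemmas 4 and 6, it is NP-hard to distinguish optimum at least $(\frac32-2\varepsilon)n$ from optimum at most $(1+2\varepsilon)n$. The ratio of these two quantities exceeds $\frac32-5\varepsilon$, and hence exceeds $\frac32-\ell^{-1/31}$. ∎

## 5 A randomised $(\frac32-\frac{1}{3000\ell})$-approximation algorithm

### 5.1 Introduction and preliminary definitions

This section treats general instances of MAX SPA-ST$_\ell$. Its notation is independent of Sections 3 and 4.

Consider two matroids on one ground set, each with its own linear order. A *kernel* is a common independent set $K$ such that every element outside $K$ is *dominated*: in at least one of the matroids, it is spanned by the elements of $K$ that are better in that matroid's order. Fleiner [7] proved that a kernel exists, that one can be found in polynomial time, and that any two kernels have the same span in each matroid.

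For an acceptable pair $e=(s,p)$, where $l$ offers $p$, put $a(e)=-\mathrm{rank}(s,p)$ and $b(e)=-\mathrm{rank}(l,s)$. For an integer $k$, write $k^+=\max(k,0)$ and $k^-=\max(-k,0)$.

### 5.2 Description of the algorithm

1. Each student independently *marks* at most one of her acceptable pairs, choosing each with probability $q=1/(30\ell)$. Let $\chi(e)=1$ if $e$ is marked, and $\chi(e)=0$ otherwise.
2. Replace each pair $e$ by five copies $e^k$, for $-2\le k\le2$. Give $e^k$ the keys
$$\text{student key: }(-k^+,\,a(e),\,k^-,\,\chi(e)),\qquad\text{lecturer key: }(-k^-,\,b(e),\,k^+,\,\chi(e)).$$
Lexicographically larger keys are better. Equal keys are ordered by a fixed rule that ignores the marks.
3. The *student matroid* allows at most one copy for each student. The *lecturer matroid* imposes the project and lecturer capacities, which form a laminar family. Order them by the respective keys and compute a kernel by a fixed deterministic procedure. Let $M$ be the corresponding matching.
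4. While some student desires an undersubscribed project offered by her current lecturer, move her to it. Return the resulting matching.

Step 4 is the promotion step of [4]. It preserves the size of the matching, and it takes polynomial time because each move improves a student. Below, $M$ denotes the matching before Step 4. For $f\in M$, let $k(f)$ be the index of its copy in the kernel. The keys of $f$ are those of that copy.

Suppose that $p$, offered by $l$, is not fully available in $M$. Let $C(p)$ be the set of pairs of $M$ at $p$ if $p$ is full, and the set of pairs of $M$ at $l$ otherwise. For $e=(s,p)\notin M$, the kernel property says that each copy $e^k$ is dominated in one of two ways:

* *by the student:* $s$ holds a better copy in the student order;
* *by the lecturer:* $p$ is not fully available, and every member of $C(p)$ is better than $e^k$ in the lecturer order.

### 5.3 Stability

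By the definition of a blocking pair, every stable matching has the following property.

> (†) If $s$ desires $p$, offered by $l$, then either $p$ is full and $l$ ranks all its students at least as highly as $s$, or $l$ is full and ranks all his students at least as highly as $s$.

**Lemma 8.** *The algorithm returns a stable matching.*

*Proof.* Suppose that $s$ desires $p$ in $M$, and let $e=(s,p)$. Then $e^0$ is not dominated by the student, so it is dominated by the lecturer. This gives $b(f)\ge b(e)$ for all $f\in C(p)$. Hence $M$ satisfies (†).

Suppose that (†) holds and Step 4 moves $s$ from $p$ to an undersubscribed project $p'$, both offered by $l$. By (†), $l$ is full and ranks all his students at least as highly as $s$. The move creates no new desires and changes no lecturer's set of students.

So (†) could be lost only for a pair $(s',p)$ that relied on the first alternative. In that case $l$ ranks $s$, and hence all his students, at least as highly as $s'$. The second alternative then applies, and so (†) is preserved.

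Under (†), a pair can block only through condition (b) with the student already assigned to the lecturer. Step 4 leaves no such pair. ∎

### 5.4 Performance guarantee

Fix a maximum stable matching $M_{opt}$, independently of the marks. As in the mapped graph of [4], we make pairs of $M_{opt}\setminus M$ and pairs of $M\setminus M_{opt}$ into *partners*, one to one. First we form as many partnerships as possible within each project. Then, among the remaining pairs, we form as many as possible within each lecturer.

**Proposition 9.** *Let $e\in M_{opt}\setminus M$ involve project $p$.*

1. *If $e$ has no partner, then $p$ is fully available in $M$.*
2. *If $e$ has partner $f$ and $p$ is not fully available in $M$, then $f\in C(p)$.*
3. *If $e$ has partner $f$, and in $M_{opt}$ the student of $f$ desires the project of $f$, then $b(e)\ge b(f)$.*

*Proof.* Let $l$ offer $p$. If $e$ has no partner within $p$, then $|M(p)|<|M_{opt}(p)|$, so $p$ is undersubscribed in $M$. This gives part 2. If $e$ has no partner at all, then also $|M(l)|<|M_{opt}(l)|$, which gives part 1.

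For part 3, apply (†) to $M_{opt}$ and $f$. If $f$ involves $p$, either alternative gives the result. Otherwise $f$ has no partner within its own project, so that project is undersubscribed in $M_{opt}$ and the second alternative holds. ∎

Form a graph on $M\mathbin\triangle M_{opt}$ by joining partners, and joining pairs that share a student. Its components are paths and cycles. A component with more pairs from $M_{opt}$ than from $M$ is a path
$$e_1,f_1,e_2,\dots,f_{j-1},e_j,$$
which we call a *$j$-path*. Here $e_i\in M_{opt}$ has partner $f_i$, and $f_i$ shares its student with $e_{i+1}$. The student of $e_1$ is unassigned in $M$, and $e_j$ has no partner. We call $e_2$ the *middle* of a 3-path.

The next lemma describes the short paths.

**Lemma 10.** *There are no 1-paths or 2-paths. In every 3-path,*
$$k(f_1)\ge0\ge k(f_2),\qquad a(e_2)\ge a(f_1),\qquad b(e_2)\ge b(f_2),$$
*and the project of $e_2$ is not fully available in $M$.*

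*Proof.* In a $j$-path, no copy of $e_1$ is dominated by the student. By Proposition 9(1), no copy of $e_j$ is dominated by the lecturer. So $j\ge2$.

The copy $e_1^2$ is dominated by the lecturer, so $f_1$ is better than it by Proposition 9(2). Hence $k(f_1)\ge0$, and either $k(f_1)=2$ or $b(f_1)>b(e_1)$. Proposition 9(3) then gives
$$k(f_1)=2\quad\text{or}\quad a(e_2)\ge a(f_1).\tag{3}$$
Similarly $e_j^{-2}$ is dominated by the student. Hence $k(f_{j-1})\le0$, and
$$k(f_{j-1})=-2\quad\text{or}\quad a(f_{j-1})>a(e_j).\tag{4}$$
In the second case of (4), Proposition 9(3) gives $b(e_{j-1})\ge b(f_{j-1})$.

If $j=2$, then $k(f_1)=0$, and (3) contradicts (4). So let $j=3$. By (3), $e_2^{-1}$ has a larger student key than $f_1$. By (4) and its consequence, $e_2^{1}$ has a larger lecturer key than $f_2$.

If $k(f_1)=2$, then $e_2^1$ also has a larger student key than $f_1$. If $k(f_2)=-2$, then $e_2^{-1}$ also has a larger lecturer key than $f_2$. By Proposition 9(2), either case gives an undominated copy. So the second alternatives of (3) and (4) hold, which gives the stated inequalities. Finally, $e_2^{-1}$ must be dominated by the lecturer, so its project is not fully available. ∎

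Let $Z$ be the set of pairs of $M_{opt}$ that lie on no 3-path. In particular $Z\supseteq M\cap M_{opt}$. Every component other than a 3-path has at least $\frac34$ as many pairs from $M$ as from $M_{opt}$. Therefore
$$|M|\ge\tfrac23\big(|M_{opt}|-|Z|\big)+\tfrac34|Z|=\tfrac23|M_{opt}|+\tfrac1{12}|Z|.\tag{5}$$

It remains to show that the marks make $Z$ large. We need the following definitions.

* $J$ is the set of pairs of $M_{opt}$ whose student is assigned in $M$ and whose project is not fully available in $M$. Every middle lies in $J$, and every member of $J$ is a middle or lies in $Z$.
* $B$ is the set of marked pairs outside $M_{opt}$ whose student is assigned in $M_{opt}$.
* A *project class* consists of all acceptable pairs with a given project and a given value of $b$. A *lecturer class* consists of all acceptable pairs with a given lecturer and a given value of $b$. Each pair lies in one class of each kind.
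* A class $X$ is *sparse* if $|X\cap B|<\frac12|X\cap J|$. A middle is *good* if both its classes are sparse.

The classes of one kind that are not sparse contain at most $2|B|$ members of $J$. So at most $4|B|$ middles are not good.

**Lemma 11.** *At most $2|Z|$ good middles are marked.*

*Proof.* Let $e=(s,p)$ be a marked good middle. The pair held by $s$ in $M$ is then unmarked, so by Lemma 10 it has a smaller student key than $e^0$. Hence $e^0$ is dominated by the lecturer, and every member of $C(p)$ has lecturer key at least $(0,b(e),0,1)$.

Let $X$ be the project class of $e$ if $p$ is full in $M$, and its lecturer class otherwise. Let $e'\in X$ be any middle, with partner $f'$. Then $f'\in C(p)$. If $p$ is full this follows from Proposition 9(2), and otherwise $C(p)$ contains all of the lecturer's pairs.

By Lemma 10, $k(f')\le0$ and $b(f')\le b(e')=b(e)$. Comparing keys shows that $b(f')=b(e)$ and that $f'$ is marked. Its student is assigned in $M_{opt}$, so $f'\in X\cap B$.

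Thus $X$ contains at most $|X\cap B|<\frac12|X\cap J|$ middles. The other members of $X\cap J$ lie in $Z$, so $X$ contains fewer than $|X\cap Z|$ middles. Every marked good middle lies in a class with this property, and each member of $Z$ lies in two classes. Summing over these classes gives the result. ∎

Whether a pair is a good middle depends on the marks, including its own. The next lemma controls this dependence.

**Lemma 12.** *Let $e=(s,p)\in M_{opt}$, and fix the marks of all students other than $s$. Suppose that $e$ is a good middle when $s$ marks nothing. Then, when $s$ marks $e$, either $e\in Z$ or $e$ is a good middle.*

*Proof.* If $e\in M$ in the second run, then $e\in Z$. Otherwise neither run has a copy of $e$ in its kernel.

Move the five copies of $e$ to the bottom of both orders, in a fixed arrangement. The two runs now have identical orders. Both kernels remain kernels, because lowering a dominated element keeps it dominated. By Fleiner's theorem, they have the same span in each matroid.

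Every acceptable pair has a copy outside both kernels. Such a copy is spanned in the student matroid exactly when its student is assigned. It is spanned in the lecturer matroid exactly when its project is not fully available. Hence $J$ is the same in both runs.

The set $B$ is also the same, because $e\in M_{opt}$. So in the second run $e\in J$ and both its classes are sparse. The result follows. ∎

Finally, we combine the preceding lemmas.

**Theorem 13.** *On every instance of MAX SPA-ST$_\ell$, the algorithm runs in polynomial time and returns a stable matching. Its size is always at least $\frac23|M_{opt}|$, and its expected size is at least*
$$\Big(\frac23+\frac1{6504\,\ell}\Big)|M_{opt}|\ \ge\ \frac{|M_{opt}|}{\frac32-\frac1{3000\ell}}.$$

*Proof.* Stability is Lemma 8, and the first bound follows from (5). Let $z=\mathbb E|Z|$, and let $g$ be the expected number of good middles whose student marks nothing.

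There are $(|M_{opt}|-|Z|)/3$ middles, of which at most $4|B|$ are not good. The expected number of students assigned in $M_{opt}$ who mark a pair is at most $q\ell|M_{opt}|=|M_{opt}|/30$. This also bounds $\mathbb E|B|$. Hence
$$g\ge\frac{|M_{opt}|-z}3-\frac{5|M_{opt}|}{30}=\frac{|M_{opt}|}6-\frac z3.$$

Each $e\in M_{opt}$ is marked with probability $q$, independently of the other students' marks. By Lemma 12,
$$\Pr[e\in Z\text{ or }e\text{ is a marked good middle}]\ \ge\ q\Pr[e\text{ is a good middle and its student marks nothing}].$$
Summing over $e$ and using Lemma 11 gives $3z\ge qg$. Therefore
$$z\ge\frac{q\,|M_{opt}|}{18+2q}=\frac{|M_{opt}|}{540\ell+2}\ge\frac{|M_{opt}|}{542\,\ell}.$$
Taking expectations in (5) completes the proof. ∎

**Corollary 14.** *Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Let $\rho_\ell$ be the infimum of the ratios achievable in expectation for MAX SPA-ST$_\ell$ by randomised polynomial-time algorithms. For all sufficiently large $\ell$,*
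$$\frac32-\ell^{-1/31}\ \le\ \rho_\ell\ \le\ \frac32-\frac1{3000\ell}.$$

*Proof.* The upper bound is Theorem 13. For the lower bound, take $\varepsilon$ as in Theorem 7, and suppose that an algorithm has ratio at most $\frac32-\ell^{-1/31}\le\frac32-6\varepsilon$.

On the instances of Lemma 4, its output has expected size at least $(1+\frac83\varepsilon)n$ and size at most $2n$. So the size exceeds $(1+2\varepsilon)n$ with probability $\Omega(\varepsilon)$. On the instances of Lemma 6 this never happens. Repeating the algorithm a constant number of times would therefore give $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## 6 Future work

The main open question is the true exponent in Corollary 14, which lies between $\frac1{31}$ and $1$. We have not optimised our constants. It would also be useful to find sharp ratios for lists of three to five projects, as in most of the experiments of [4].

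The proof of Theorem 13 uses full independence of the marks, and we do not know whether a deterministic algorithm achieves the ratio $\frac32-\Omega(1/\ell)$. Finally, our lower bound makes no use of lecturer capacities. Whether they make the problem strictly harder to approximate than HRT for some fixed $\ell$ is left open here.
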